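# Truthful and Fair Data Rewards Need Neither a Validation Set nor Verified Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative machine learning rewards each data source by a fair measure of its contribution, such as its Shapley value. A source can inflate this reward by duplicating or fabricating data. The existing mechanism that is both (**T**) truthful and (**F**) fair needs a hidden validation set and must value data by a proper scoring rule. This paper removes both requirements. For Bayesian models on finite data spaces with a generic prior, we prove that a mediator who sees only the submissions can truthfully pay exactly the same expected rewards as a mediator who owns a validation set *and can verify every data point*. The condition is that no source holds more than half of the data at any input, and this threshold is sharp. Hence the semivalues of every monotone data valuation function can be paid truthfully. For linear regression, we give an explicit mechanism for every smooth increasing reward rule. It allows sources of any size and never exceeds the fair reward by more than $\varepsilon$. We also show how to divide a fixed budget in Shapley proportions. Without an agreed prior, our regression mechanism limits the gain from lying to the value of the source's prior knowledge, which is optimal.

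## 1 Introduction

Hospitals or banks that pool their data expect to be paid for what they contribute. The standard way to provide (**F**) *collaborative fairness* is to choose a *data valuation function* (DVF) and pay each source its Shapley value or another semivalue (Ghorbani & Zou, 2019; Sim et al., 2020; Xu et al., 2021). Sim et al. (2026) showed that common DVFs, including information gain and volume, reward duplicated and invented data. They then obtained (**F**) together with (**T**) *truthfulness* by taking semivalues of the log-likelihood of a hidden validation set.

Their mechanism supposes that the mediator already has trusted data, which is what the collaboration was formed to gather. Without such data, it keeps only a weakened form of fairness. Peer prediction needs no validation set, but pays an agreement score instead of a fair value (Chen et al., 2020; Clinton et al., 2025). This leaves a basic question: **[I] Can the same fair rewards be paid truthfully without a validation set?**

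A second limitation is that truthfulness dictates the DVF. The sources may prefer to value information gain or the accuracy of a non-Bayesian learner. A mediator who could verify each data point could use any monotone DVF, since a source could then only withhold data. We therefore ask: **[II] Which rewards remain attainable when nothing can be verified?** Our main theorem gives conditions under which *all* of them do. Its tool is a *virtual audit*: a fine, computed from the other submissions, whose expectation is exactly zero if every submitted point is genuine and positive otherwise.

Finally, **[III] do these guarantees survive a fixed budget, or the absence of an agreed prior?**

**Table 1.** Comparison with related works.

| | (**T**) | No validation set | Rewards that can be paid |
|---|---|---|---|
| **This paper** | ✓ | ✓ | Semivalues of monotone DVFs and budget shares, in expectation |
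| Sim et al. (2026) | ✓ | Only with weakened (**F**) | Semivalues of a proper score |
| Chen et al. (2020); Clinton et al. (2025) | ✓ | ✓ | A specific agreement score |
| Chen et al. (2025) | ✓ | ✓ | Payments for prescribed sample sizes in Gaussian mean estimation |
| Sim et al. (2020); Xu et al. (2021) | × | ✓ | Shapley values of information gain or volume |

Our contributions are:

- Proving that validation sets and verification add nothing to the attainable expected rewards on finite data spaces, under a sharp condition on dataset sizes (Sec. 3);
- Showing that monotonicity is essentially the only requirement for truthful payment in linear regression, and finding the least possible variance of the rewards for information gain (Sec. 4); and
- Dividing a fixed budget truthfully, finding the optimal guarantee without a prior, and giving a fallback that works in any Bayesian model (Sec. 5).

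## 2 Collaborative ML

A set $N$ of $n$ sources learn a parameter $\theta$. Source $i$ owns a *true dataset* $\bar D_i$ of input–output pairs and submits any dataset $D_i$ that it likes. The multiset of inputs in a dataset is its *design*. Designs, and hence sizes, are private. We write $D_C$ for the multiset union of the datasets in coalition $C$, and $D_{-i}$ for the submissions of $i$'s *peers* $N\setminus\{i\}$. We make two assumptions, discussed in App. A.

- **A1.** Everyone agrees on the likelihood and on a prior $\pi$. Designs carry no information about $\theta$, and outputs are independent given $\theta$.
- **A2.** Each source maximizes its expected reward and expects its peers to be truthful.

Given a DVF $v$, the *semivalue* of source $i$ is
$$\phi_i[v]=\sum_{C\subseteq N\setminus\{i\}}w_{|C|}\,\big[v(D_C\cup D_i)-v(D_C)\big],$$
where the weights are non-negative and sum to $1$ over all $C$. The Shapley value has $w_c=1/\big(n\binom{n-1}{c}\big)$. Semivalues with positive weights satisfy the four conditions that make up (**F**) in Sim et al. (2026): uselessness, symmetry, monotonicity and strict monotonicity.

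A *reward rule* $R$ assigns integrable rewards $R_i(D_1,\dots,D_n,T)$. Here $T$ is a validation set, independent of the true datasets given $\theta$. We even allow $T=\theta$. A rule is *design-based* if it depends only on the designs, as do the semivalues of cardinality, volume and information gain. A *mechanism* is a rule that does not use $T$. The expected reward from submitting $D$ is
$$U_i^R(D\mid\bar D_i)=\mathbb E\big[R_i(D,\bar D_{-i},T)\mid\bar D_i\big].$$
The peers' designs are held fixed in this expectation, so no prior over designs is needed.

**Definition 1 (Truthful).** A mechanism $r$ is *truthful* for $i$ if $U^r_i(D\mid\bar D_i)\le U^r_i(\bar D_i\mid\bar D_i)$ for all $D$ and $\bar D_i$. It is *strictly truthful* if the inequality is strict whenever $D$ and $\bar D_i$ give different posteriors.

Paying a manipulable rule on every realization would keep it manipulable. We therefore ask that the fair reward be paid in expectation, conditional on everything the source knows.

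**Definition 2 (Implementation).** A mechanism $r$ *(strictly) implements* a rule $R$ for $i$ if it is (strictly) truthful for $i$ and $U^r_i(\bar D_i\mid\bar D_i)=U^R_i(\bar D_i\mid\bar D_i)$ for all $\bar D_i$.

If $R$ is a design-based semivalue, each source thus expects exactly its semivalue, whatever outputs it has observed.

## 3 Removing Validation Set and Verification

In this section, inputs lie in a finite set $\mathcal X$ and outputs in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. The parameter is the table $\theta_{xy}=p(y\mid x)$, a point in a product of simplices. Any Bayesian classifier induces a prior on this table. The case $|\mathcal X|=1$ describes i.i.d. records, where $y$ is the whole record.

**Definition 3.** A source or coalition is *covered* if, at every input, the remaining sources together hold at least as many true points as it does. A prior is *generic* if every polynomial in $\theta$ that vanishes almost surely vanishes on the whole product of simplices.

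For i.i.d. records, a source is covered when it holds at most half of them. Coverage restricts only true datasets, and a source may still submit a dataset of any size. Every prior that puts positive weight on a component with a density is generic.

**Theorem 1.** *Let $R$ be any reward rule.*

*(a) For every prior, there is a mechanism $r$ such that every covered source has $U^r_i(D\mid\bar D_i)=U^R_i(D\mid\bar D_i)$ for all $D$.*

*(b) For every generic prior, there is a mechanism $r$ such that every covered source has*
$$U^r_i(D\mid\bar D_i)=U^R_i(D\mid\bar D_i)\ \text{ if }D\subseteq\bar D_i,\qquad U^r_i(D\mid\bar D_i)<U^r_i(\bar D_i\mid\bar D_i)\ \text{ otherwise.}$$

*(c) If the prior is generic and $R$ does not use $T$, there is a mechanism with $\sum_ir_i=\sum_iR_i$ for all submissions that satisfies (b) whenever every pair of sources is covered.*

We prove Theorem 1 in App. B. Part (a) answers **[I]**. Applied to the rule of Sim et al. (2026), it reproduces the expected reward of every truthful or untruthful submission without the validation set.

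Part (b) answers **[II]**. Suppose that $R$ is truthful when sources can only submit subsets of their true data. Then (b) implements $R$ when they can submit anything. Conversely, a truthful mechanism remains truthful when submissions are restricted to subsets. **So for covered sources, the same expected rewards can be paid truthfully with neither a validation set nor verification as with both.**

The key step is the following lemma.

**Lemma 2 (Virtual audit).** *Let the prior be generic, and let $Y$ be a genuine dataset with design $e$. For every dataset $b$, there is a real function $A_b(Y)$ with the following property. For every genuine dataset $a$ that is independent of $Y$ given $\theta$ and whose design is contained in $e$,*
$$\mathbb E[A_b(Y)\mid a]=0\ \text{ if }b\subseteq a,\qquad\mathbb E[A_b(Y)\mid a]>0\ \text{ otherwise.}$$

For example, consider a coin with a uniformly distributed bias. The peers hold one flip, and the source holds at most one. A source that submits "heads" is fined $2$ if the peers saw tails and is paid $1$ if they saw heads. Its expected fine is $0$ if it saw heads, $1$ if it saw tails, and $1/2$ if it saw nothing.

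**Corollary 3.** *Under a generic prior, the following hold for covered sources.*

*(a) If $v$ never decreases when a point is added, then every semivalue of $v$ is implementable. If $v$ always increases, it is strictly implementable.*

*(b) A design-based rule is implementable if and only if each $R_i$ is non-decreasing in $i$'s design over the covered designs.*

Corollary 3 includes cardinality, volume and information gain, all of which are manipulable when paid directly. It also includes non-Bayesian learners. One may take $v$ to be the expected test accuracy of a learner as a function of the design, provided more data helps on average. For an arbitrary learner, one may take $v(D)$ to be its best test accuracy over subsets of $D$.

The coverage condition cannot be relaxed by even one data point.

**Proposition 4.** *Consider i.i.d. binary records with any generic prior, and let the peers hold $M$ records. The rule "pay $1$ if the dataset contains a positive record, and $0$ otherwise" never rewards withholding. Yet no mechanism implements it for all true datasets of at most $M+1$ records.*

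*Remark on efficiency.* The audit solves a linear system indexed by the datasets with design $e$, which is large in general. Under independent Dirichlet priors for the inputs, each submitted pair $(x,y)$ can be audited separately in the Beta–Bernoulli model "$y$ versus the rest". The sum of these audits has the property in Lemma 2. Each needs a system of only $e_x+1$ equations, where $e_x$ is the number of peer points at $x$.

## 4 Fair and Truthful Rewards for Regression

We now turn to continuous data. Let $y=x^\top\theta+\mathcal N(0,1)$ with arbitrary inputs $x\in\mathbb R^d$ and prior $\theta\sim\mathcal N(0,J_0^{-1})$. Other known noise levels are handled by rescaling. A dataset $(\mathbf X_i,\mathbf y_i)$ has sufficient statistics $J_i=\mathbf X_i^\top\mathbf X_i$ and $h_i=\mathbf X_i^\top\mathbf y_i$. In place of coverage, we only need $L=\sum_{j\ne i}J_j\succ0$. So $d$ peer points can suffice, however large source $i$ is.

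A design-based rule $R_i(J_1,\dots,J_n)$ is *regular* if, whenever $L\succ0$, it is twice continuously differentiable in $J_i$ near every $J_i\succeq0$, with gradient $\nabla R_i\succ0$. Semivalues of the information gain $v(J)=\frac12\log\det(I+J_0^{-1}J)$ are regular.

From the submissions, the mediator computes
$$Z=L^{-1}\sum_{j\neq i}h_j,\qquad\mu=(J_0+J_i)^{-1}h_i,\qquad S=(J_0+J_i)^{-1}+L^{-1},$$
$$G=(J_0+J_i)\,\nabla R_i\,(J_0+J_i),\qquad\tau=\operatorname{tr}(GS).$$
Here $Z$ is the peers' least squares estimate, and a truthful source believes that $Z\sim\mathcal N(\mu,S)$. Let $g\sim\mathcal N(0,G)$, and let $\lambda$ be the law of $g/\sqrt{g^\top Sg}$ after reweighting by $g^\top Sg/\tau$. Then $\lambda$ is a probability measure with full support on $\{u:u^\top Su=1\}$, and $\tau\int uu^\top\,d\lambda=G$. For an integer $k\ge1$, the mediator pays
$$r_i=R_i+\frac{\tau}{k}\left(1-\frac{1}{(2k-1)!!}\int\big(u^\top(Z-\mu)\big)^{2k}\,d\lambda(u)\right).\tag{1}$$
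If the submitted $L$ is singular, the mediator pays $R_i$.

**Theorem 5.** *Let $R$ be regular and $\varepsilon>0$. One can choose $k$, as a function of the submitted designs, so that (1) strictly implements $R$ whenever $L\succ0$, and so that $r_i\le R_i+\varepsilon$ for all submissions. Conversely, every implementable rule $R_i(J_1,\dots,J_n)$ is non-decreasing in $J_i$ in the positive semidefinite order.*

We prove Theorem 5 in App. C. The high moment in (1) heavily penalizes a source that overstates its precision in any direction. It gives at most $\tau/k$ to a source that understates its precision.

Since $R_i+\varepsilon-r_i$ is non-negative with mean $\varepsilon$, a truthful source has $\mathbb E|r_i-R_i|\le2\varepsilon$. **The realized rewards are therefore arbitrarily close to the fair rewards with arbitrarily high probability.** Their variance, however, cannot be made small.

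**Proposition 6.** *Let $R$ be regular and $J_i,L\succ0$. Every mechanism that implements $R$ has $\operatorname{Var}(r_i\mid\bar D_i)\ge2\operatorname{tr}\big((GS)^2\big)$ under truthful submission. For semivalues of information gain, (1) with $k=1$ implements $R$ and attains this bound. That mechanism is*
$$r_i=\phi_i[v]+\operatorname{tr}(GS)-(Z-\mu)^\top G\,(Z-\mu).$$

## 5 Other Incentives or Constraints

The results of this section are proven in App. D.

### 5.1 Limited Budget

A mediator with budget $B$ would like to pay the *Shapley shares* $B\phi_i[v]/v(D_N)$, with equal shares if $v(D_N)=0$. The denominator depends on the submissions. Sim et al. (2026) could not establish truthfulness under such a normalization, and their alternative of capping rewards loses strictness. Our results only require the shares to be monotone.

**Corollary 7.** *(a) In the setting of Sec. 3, let the prior be generic and every pair of sources be covered. Let $v$ be a strictly increasing DVF with diminishing returns and $v(\emptyset)=0$ that uses no validation set. Then the Shapley shares are strictly implemented by a mechanism with $\sum_ir_i=B$ for all submissions.*

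*(b) In the setting of Sec. 4, let $v$ be the information gain and $\eta\in(0,1)$. Then $1-\eta$ times the Shapley shares are strictly implemented by a mechanism with $\sum_ir_i\le B$ for all submissions.*

### 5.2 Removing the Prior

Suppose that the sources in Sec. 4 have private and possibly different priors. Some gain from lying is then unavoidable, because a source can turn its prior knowledge into synthetic points that are as good as real ones.

We call a prior density $\pi$ *$K$-smooth*, for a matrix $K\succ0$, if $\log\pi(\theta)+\frac12\theta^\top K\theta$ is convex. This includes every mixture of Gaussians with precisions at most $K$. The mediator runs (1) with $J_0=0$, so it needs neither the priors nor $K$. We write $R_i(J)$ for the target at $J_i=J$ with the peers' designs fixed. A submission with singular $J_i$ is paid $R_i(0)$.

**Theorem 8.** *Let $R$ be regular and $\varepsilon>0$. One can choose $k$ so that $r_i\le R_i+\varepsilon$ always, and so that (a) and (b) hold whenever the true designs have $J_i,L\succ0$.*

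*(a) A truthful source has $\mathbb E[r_i\mid\theta]=R_i(J_i)$ for every $\theta$.*

*(b) For every $K$ and every $K$-smooth prior, no strategy raises the expected reward by more than $R_i(J_i+K)-R_i(J_i)$. No strategy raises $\inf_\theta\mathbb E[r_i\mid\theta]$ at all.*

*(c) The bound in (b) is optimal for every $K$. Take any rule that satisfies (a) for all such designs and is integrable under Gaussian priors, even one with a validation set. The supremum of its gain over $K$-smooth priors and strategies is at least $R_i(J_i+K)-R_i(J_i)$.*

Here a strategy is any randomized map from true to submitted datasets, and the gain is averaged over the source's data. For semivalues of information gain with $J_i=mI$ and $K=\kappa I$, the bound is at most $d\kappa/(2m)$. The second claim in (b) makes truthfulness an exact equilibrium in the worst-case sense of Chen et al. (2023; 2025).

### 5.3 Removing Coverage

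Some overlap among the sources is necessary. If source $i$'s data are independent of its peers' data, truthfulness forces the same expected reward for all of its datasets, including the empty one. In an arbitrary model, we can still pay for the information that the peers corroborate. Define
$$\nu(C)=(|C|-1)\log p(D_C)-\sum_{j\in C}\log p(D_{C\setminus\{j\}}),$$
where $p(D_C)$ is the marginal likelihood of the outputs and $p(D_\emptyset)=1$. This is the pointwise form of the dual total correlation of Han (1978). It depends on how $C$'s data are divided among its members.

**Proposition 9.** *Consider any Bayesian model in which these log-likelihoods are finite and integrable. The Shapley value of the game $\nu$ is a truthful mechanism. It strictly penalizes every submission that changes the source's prediction of its peers' data. If the information gain $v_{\mathrm{IG}}(C)=\mathbb I(\theta;\bar D_C)$ is finite, then under truthful submission*
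$$\mathbb E\,\phi_i[\nu]=\phi_i[v_{\mathrm{IG}}]-\mathbb I(\theta;\bar D_i\mid\bar D_{-i}).$$

These rewards are the Shapley values of one common game. So all four conditions in (**F**), including unmodified symmetry, hold for $\nu$ on every realization.

## 6 Related Works

**Collaborative Fairness (F).** Ghorbani & Zou (2019), Sim et al. (2020) and Xu et al. (2021) take the submitted data at face value. Sim et al. (2026), the closest work, combine semivalues with the validation score of Zheng et al. (2024). Conitzer (2009) had earlier connected scoring rules with cooperative game values when the outcome is observed.

**Incentivizing Truthful Data Submission.** Peer prediction scores a report against other reports (Miller et al., 2005; Kong & Schoenebeck, 2018; Chen et al., 2020), and Prop. 9 uses its logarithmic score. Theorem 1(a) shares with surrogate scoring rules (Liu et al., 2023) the idea of estimating a ground-truth score without bias from peers. Frongillo et al. (2015) elicit private sample sizes using trusted samples. Squared-distance penalties, like (1) with $k=1$, appear in Cai et al. (2015), Dorner et al. (2023) and Chen et al. (2025). Clinton et al. (2025) handle general data with a particular two-sample score, exactly with a prior and approximately without one. These works construct particular truthful payments, whereas we determine which rewards can be paid.

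**Side Bets and Evidence.** Crémer & McLean (1988) use side bets to implement arbitrary expected payoffs when no type's belief is a mixture of other types' beliefs. Fang et al. (2010) prove a related result for scoring rules on compact families of beliefs. With private dataset sizes this hypothesis fails, because a belief is the average of the beliefs that follow one more observation (see also Bikhchandani, 2010). Lemma 2 shows that the only deviations that survive are to subsets. Unverified data then behave like the partially verifiable reports of Green & Laffont (1986). Paying one source's fines to another goes back to d'Aspremont & Gérard-Varet (1979), and the use of rare large fines to Mirrlees (1999).

## 7 Conclusion

When the sources' data overlap enough, their submissions can replace both a validation set and data verification. The collaborators can then choose a monotone valuation on grounds of fairness alone and still have it paid truthfully. App. E describes the limitations, chiefly the size of the fines.

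## A Assumptions

A1 and A2 correspond to the agreed model and the equilibrium belief in Sim et al. (2026). We drop their assumption of a trusted validation set, and Sec. 5.2 also drops the agreed prior. As in their work, each source has one identity.

A nonzero polynomial vanishes only on a null set, so a prior with an absolutely continuous component is generic. Any prior therefore becomes generic once it gives arbitrarily small weight to a uniformly random table.

Low-dimensional models can be generic as they stand. Consider logistic regression with a prior density on the weights $\omega$ and with inputs that are linearly independent over $\mathbb Q$. Then $\theta_{x1}=z_x/(1+z_x)$, where $z_x=e^{\omega^\top x}$. After clearing denominators, a nonzero polynomial in $(\theta_{x1})_x$ becomes a nontrivial linear combination of distinct exponentials of $\omega$. This is a nonzero analytic function, so its zero set is null.

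## B Proofs for Sec. 3

We identify a dataset with its table of counts $a=(a_{xy})$ and a design with its vector of counts $e=(e_x)$. The likelihood $p(a\mid\theta)$ is a positive constant times $\theta^a=\prod_{x,y}\theta_{xy}^{a_{xy}}$. Let $\mathcal C_e$ be the finite set of datasets with design $e$.

### B.1 Proof of Lemma 2

The monomials $\theta^c$ with $c\in\mathcal C_e$ all have degree $e_x$ in the block $(\theta_{xy})_y$. A linear relation among them on the product of simplices therefore extends by scaling to the positive orthant, and must be trivial. By genericity, they are also linearly independent in $L^2(\pi)$. Genericity also gives every dataset positive probability under its design.

Let $W$ and $Y$ be datasets with design $e$ that are independent given $\theta$. Their joint law
$$\Gamma_{cc'}=\Pr(W=c,\,Y=c')=\mathbb E_\pi\big[p(c\mid\theta)\,p(c'\mid\theta)\big]$$
is the Gram matrix of linearly independent functions, so it is invertible. Define $A_b$ as the solution of
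$$\sum_{c'}\Gamma_{cc'}A_b(c')=\Pr(W=c)\,\mathbf 1\{b\not\subseteq c\}\qquad(c\in\mathcal C_e).$$
Then $\mathbb E[A_b(Y)\mid W]=\mathbf 1\{b\not\subseteq W\}$.

Now let $a$ be as in the lemma. For the analysis only, complete $a$ to a dataset $W$ with design $e$ by drawing the missing points from $\theta$. The posterior given $(a,W)$ is proportional to $\theta^W\pi$, so it equals the posterior given $W$. The tower property gives
$$\mathbb E[A_b(Y)\mid a]=\Pr(b\not\subseteq W\mid a).$$
This is zero if $b\subseteq a$. Otherwise $b_{xy}>a_{xy}$ for some $(x,y)$. Since $|\mathcal Y|\ge2$ and every completion has positive probability, with positive probability no added point equals $(x,y)$. In that event $b\not\subseteq W$. ∎

### B.2 Proof of Theorem 1

**(a)** Fix $i$, its submission $b$, and the designs submitted by its peers. Let $Y$ be the peers' pooled data and $e$ its design. Put $\psi(\theta)=\mathbb E[R_i(b,\bar D_{-i},T)\mid\theta]$, which is $\pi$-integrable.

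Let $\mathcal H\subseteq L^2(\pi)$ be the span of $\{p(c\mid\theta):c\in\mathcal C_e\}$. It is a finite-dimensional space of bounded functions. So the linear functional $q\mapsto\mathbb E_\pi[\psi q]$ on $\mathcal H$ is represented by some $\hat\psi=\sum_cs_b(c)\,p(c\mid\theta)\in\mathcal H$. The mechanism pays $s_b(Y)$, so that $\mathbb E[s_b(Y)\mid\theta]=\hat\psi(\theta)$.

If the true dataset $a$ has design $e'\le e$, then $\theta^a=\theta^a\prod_x\big(\sum_y\theta_{xy}\big)^{e_x-e'_x}$ lies in $\mathcal H$. Hence
$$\mathbb E[s_b(Y)\mid a]=\frac{\mathbb E_\pi[\hat\psi\,\theta^a]}{\mathbb E_\pi[\theta^a]}=\frac{\mathbb E_\pi[\psi\,\theta^a]}{\mathbb E_\pi[\theta^a]}=U_i^R(b\mid a).$$

**(b)** Pay $r_i=s_b(Y)-\Lambda A_b(Y)$. Only finitely many datasets $a$ are covered. By Lemma 2, we can choose $\Lambda$, depending only on $b$ and the peers' designs, so that
$$\Lambda\,\mathbb E[A_b(Y)\mid a]>U_i^R(b\mid a)-U_i^R(a\mid a)$$
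for every covered $a\not\supseteq b$. For $a\supseteq b$, the audit has mean zero. Both claims now follow from (a).

**(c)** For $j\ne i$, let $F_{ij}=A_{D_i}(D_{N\setminus\{i,j\}})$ be the audit of $i$ against the sources other than $i$ and $j$. Pay
$$r_i=R_i-\Lambda_i\sum_{j\ne i}F_{ij}+\sum_{j\ne i}\Lambda_jF_{ji},$$
where $\Lambda_j$ depends only on $D_j$ and the submitted designs. The fines cancel in the sum over $i$.

Suppose that $i$ holds $a$ and submits $b$, and that its peers are truthful. The dataset $a\cup\bar D_j$ is genuine and contains $\bar D_j$. Its design is contained in that of $N\setminus\{i,j\}$, since the pair is covered. Lemma 2 gives $\mathbb E[F_{ji}\mid a,\bar D_j]=0$. So the last sum has mean zero given $a$, whatever $b$ is.

By Lemma 2 again, $\sum_{j\neq i}F_{ij}$ has mean zero given $a$ if $b\subseteq a$, and positive mean otherwise. Choose $\Lambda_i$ as in (b), over the finitely many $a$ for which every pair is covered. ∎

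### B.3 Proof of Corollary 3

Under the hypotheses of (a), or if a design-based $R_i$ is non-decreasing, withholding points cannot raise $R_i$ on any realization. It lowers $R_i$ if $v$ is strictly increasing. Theorem 1(b) then gives the implementation.

For the converse in (b), let $e\le e'$ be covered designs. A source with design $e'$ can submit its points at a fixed sub-design $e$. This submission is distributed as a genuine dataset with design $e$, so it earns $R_i(e)$ on average. Truthfulness gives $R_i(e)\le R_i(e')$. ∎

### B.4 Proof of Proposition 4

Let $t$ be the probability of a positive record. By counting dimensions, some nonzero polynomial $Q(t)$ of degree at most $M+1$ is orthogonal in $L^2(\pi)$ to all polynomials of degree at most $M$. We have $Q(0)\ne0$. Otherwise $Q=tP$ with $\deg P\le M$, and $0=\mathbb E[QP]=\mathbb E[tP^2]$ contradicts genericity.

Expand in the basis $t^j(1-t)^{M+1-j}$ for $0\le j\le M+1$. The polynomial $t$ has coefficient $0$ at $j=0$ and positive coefficients elsewhere. The coefficient of $Q$ at $j=0$ is $Q(0)$. So $t+\delta Q$ has only positive coefficients for a small $\delta$ with the sign of $Q(0)$.

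Let $b$ be the dataset with a single positive record, and let $a_j$ have $M+1$ records of which $j$ are positive. Every likelihood of the peers' data is orthogonal to $Q$. Hence the belief of $b$ about the peers is a mixture of the beliefs of the $a_j$, with all weights $\alpha_j>0$. If $r$ implemented the rule, then
$$1=U_i^r(b\mid b)=\sum_j\alpha_jU_i^r(b\mid a_j)\le\sum_j\alpha_jU_i^r(a_j\mid a_j)=1-\alpha_0,$$
a contradiction. ∎

## C Proofs for Sec. 4

Fix the peers' designs with $L\succ0$. We treat $J_0\succ0$ and $J_0=0$ together. Let $S(J)=(J_0+J)^{-1}+L^{-1}$, and let $\mathcal S$ be its range over all $J\succeq0$ with $J_0+J\succ0$. Thus $\mathcal S=\{S:L^{-1}\prec S\preceq S(0)\}$ if $J_0\succ0$, and $\mathcal S=\{S:S\succ L^{-1}\}$ if $J_0=0$. Both sets are convex.

Define $f(S(J))=R_i(J)$. By regularity, $f$ is $C^2$ near each point of $\mathcal S$, is bounded below by $R_i(0)$, and has gradient $-G\prec0$. In particular, $f$ is strictly decreasing in the positive semidefinite order.

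Fix a submission with parameters $(\hat\mu,\hat S)$ and the corresponding $G$, $\tau$ and $\lambda$. Put
$$H_k(S)=\frac\tau k\int\big((u^\top Su)^k-1\big)\,d\lambda(u).$$

**Lemma 10.** *For all large $k$, we have $f(\hat S)-H_k(S)<f(S)$ for every $S\in\mathcal S\setminus\{\hat S\}$.*

*Proof.* For $z>0$, the quantity $(z^k-1)/k$ is non-decreasing in $k$. So $H_k$ is non-decreasing in $k$.

The function $f-f(\hat S)+H_k$ vanishes at $\hat S$. Its gradient there is $-G+\tau\int uu^\top d\lambda=0$. Its Hessian in a symmetric direction $\Delta$ is
$$\nabla^2f(\hat S)[\Delta,\Delta]+\tau(k-1)\int(u^\top\Delta u)^2\,d\lambda.$$
The integral is a positive definite form in $\Delta$ because $\lambda$ has full support. So for some $k_1$, the point $\hat S$ is a strict local minimum. By monotonicity in $k$, the claim holds on one fixed neighborhood of $\hat S$ for all $k\ge k_1$.

Suppose that the claim fails at points $S_k$ for infinitely many $k$, so that
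$$H_k(S_k)\le f(\hat S)-f(S_k)\le f(\hat S)-R_i(0).\tag{2}$$
We have $H_k(S_k)\ge H_1(S_k)=\operatorname{tr}\big(G(S_k-\hat S)\big)$ with $G\succ0$, so the $S_k$ are bounded. Pass to a subsequence with $S_k\to S^*$. By the previous paragraph, $S^*\ne\hat S$.

If $S^*\not\preceq\hat S$, there are $\delta>0$ and a set of positive $\lambda$-measure on which $u^\top S_ku\ge1+\delta$ for all large $k$. Then $H_k(S_k)\to\infty$, contradicting (2).

So $S^*\preceq\hat S$. The midpoint $S^\circ=(S^*+\hat S)/2$ lies in $\mathcal S$ and has $f(S^\circ)>f(\hat S)$. For $t\in(0,1)$, let $P_t(S)=(1-t)S+tS(0)$ if $J_0\succ0$, and $P_t(S)=S+tI$ if $J_0=0$. This map is continuous and order preserving, sends the closure of $\mathcal S$ into $\mathcal S$, and satisfies $P_t(S)\succeq S$. Therefore
$$\liminf_kf(S_k)\ge\lim_kf(P_t(S_k))=f(P_t(S^*))\ge f(P_t(S^\circ)).$$
Letting $t\to0$ gives $\liminf_kf(S_k)\ge f(S^\circ)>f(\hat S)$. But (2) and $H_k\ge-\tau/k$ give $\limsup_kf(S_k)\le f(\hat S)$, a contradiction. ∎

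### C.1 Proof of Theorem 5

For each profile of submitted designs, choose $k\ge\tau/\varepsilon$ large enough for Lemma 10. Then $r_i\le R_i+\varepsilon$.

Let the true dataset have parameters $(\mu,S)$. Given this dataset, $u^\top(Z-\hat\mu)$ is Gaussian with mean $u^\top(\mu-\hat\mu)$ and variance $u^\top Su$. By the binomial expansion,
$$\mathbb E\big[(u^\top(Z-\hat\mu))^{2k}\mid\bar D_i\big]\ge(2k-1)!!\,(u^\top Su)^k,\tag{3}$$
with equality exactly when $u^\top(\mu-\hat\mu)=0$. Hence
$$\mathbb E[r_i\mid\bar D_i]\le f(\hat S)-H_k(S)\le f(S).$$
The first inequality is an equality exactly when $\hat\mu=\mu$, and the second exactly when $\hat S=S$. Since $f(S)$ is the target reward of the true design, (1) strictly implements $R$.

For the converse, let $J'\succeq J$. Take the union of designs with matrices $J$ and $J'-J$, and argue as in App. B.3. ∎

### C.2 Proof of Proposition 6

Fix a submission with parameters $(\mu,S)$, and assume that the variance is finite. The statistic $Z$ is sufficient for the peers' data, so $\rho(Z)=\mathbb E[r_i\mid Z]$ does not depend on $\theta$ or on $i$'s true data.

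Since $J_i\succ0$, every $\mathcal N(\mu,S')$ with $S'$ near $S$ is the belief about $Z$ of some true dataset. Implementation gives $\mathbb E_{\mathcal N(\mu,S')}\rho\le f(S')$, with equality at $S$. The left side is differentiable at $S$ because $\rho$ is square integrable. So its gradient there is $-G$.

Let $Q=(Z-\mu)^\top G(Z-\mu)-\tau$ and $\beta=\operatorname{tr}\big((GS)^2\big)$. Then $\mathbb EQ=0$ and $\operatorname{Var}Q=2\beta$. The derivative of the Gaussian log-density in the direction $SGS$ is $Q/2$, so $\mathbb E[\rho Q]=-2\beta$. By Cauchy–Schwarz, $\operatorname{Var}r_i\ge\operatorname{Var}\rho\ge2\beta$.

For $k=1$, (1) pays $R_i-Q$, which has variance $2\beta$. The function $f(\hat S)-H_1$ is the tangent plane of $f$ at $\hat S$. So the argument of App. C.1 gives an implementation whenever $f$ is convex.

For information gain, put $\Sigma=S-L^{-1}$ and $J_C=\sum_{j\in C}J_j$. Up to a constant, $f$ is a non-negative combination of the functions $-\log\det\big[(J_C+\Sigma^{-1})^{-1}\big]$. The Woodbury identity gives
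$$u^\top(J_C+\Sigma^{-1})^{-1}u=\min_z\big[(u-J_C^{1/2}z)^\top\Sigma\,(u-J_C^{1/2}z)+\|z\|^2\big].$$
So $(J_C+\Sigma^{-1})^{-1}$ is matrix concave in $\Sigma$. As $-\log\det$ is convex and decreasing, $f$ is convex. ∎

## D Proofs for Sec. 5

### D.1 Proof of Corollary 7

**(a)** Suppose that source $i$ restores some withheld points. Let $v(D_N)$ rise by $\delta>0$ and $\phi_i$ by $\delta'$. By diminishing returns, every $v(D_C\cup D_i)$ rises by at least $\delta$, so $\delta'\ge\delta$. By coverage some peer has data, so $0\le\phi_i<v(D_N)$. Hence
$$\frac{\phi_i+\delta'}{v(D_N)+\delta}>\frac{\phi_i}{v(D_N)}.$$
Withholding thus strictly lowers the share, and Theorem 1(c) applies.

**(b)** Let $V=v(\sum_jJ_j)$, and take gradients in $J_i$. Matrix inversion reverses order, so
$$\nabla\phi_i=\tfrac12\sum_Cw_{|C|}(J_0+J_C+J_i)^{-1}\succeq\tfrac12(J_0+L+J_i)^{-1}=\nabla V\succ0.$$
When $L\succ0$, we have $0\le\phi_i<V$. Thus $\nabla(\phi_i/V)\succeq(V-\phi_i)\nabla V/V^2\succ0$, and the shares are regular. Apply Theorem 5 to $1-\eta$ times the shares, with $\varepsilon=\eta B/n$. ∎

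### D.2 Proof of Theorem 8

Choose $k$ as in App. C.1, now with $J_0=0$.

**(a)** Given $\theta$, a truthful source has $Z-\mu\sim\mathcal N(0,S)$. So the bracket in (1) has mean zero.

**(b)** Condition on the true dataset. By $K$-smoothness, the posterior is $\mathcal N(0,(J_i+K)^{-1})$ reweighted by a log-convex function $q(\theta)$. Let $\gamma$ be the joint Gaussian law of $(\theta,Z)$ before this reweighting.

Fix $u\ne0$, and put $V=u^\top Z$ and $s=u^\top S(J_i+K)u$. Under $\gamma$, we have $V\sim\mathcal N(0,s)$ and $\theta=mV+\theta^\perp$, where $m$ is a fixed vector and $\theta^\perp$ is independent of $V$. The source's belief about $V$ therefore has density $z\mapsto\mathbb E_\gamma\,q(mz+\theta^\perp)$ relative to $\mathcal N(0,s)$. This density is log-convex by Hölder's inequality.

For any $c\in\mathbb R$, the density $q_c$ of this belief relative to $\mathcal N(c,s)$ differs by a log-linear factor. So it is also log-convex, and hence convex. It follows that $q_c(c+z)+q_c(c-z)$ is non-decreasing in $|z|$. Two non-decreasing functions of one random variable have non-negative covariance. So for $\xi\sim\mathcal N(0,s)$,
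$$\mathbb E\big[(V-c)^{2k}\mid\bar D_i\big]=\mathbb E\Big[\xi^{2k}\,\frac{q_c(c+\xi)+q_c(c-\xi)}2\Big]\ge\mathbb E\,\xi^{2k}=(2k-1)!!\,s^k.$$
Taking $c=u^\top\hat\mu$ gives (3) with $S=S(J_i+K)$. By Lemma 10, every nonsingular submission has expected reward at most $R_i(J_i+K)$. The same holds for singular submissions, which earn $R_i(0)$. By (a), truthful submission earns $R_i(J_i)$ on average under every prior. This proves the first claim.

For the second claim, the infimum over $\theta$ is at most the average under the prior $\mathcal N(0,\delta^{-1}I)$. That average is at most $R_i(J_i+\delta I)$. Let $\delta\to0$.

**(c)** Fix $\delta\in(0,1)$ and draw $\theta\sim\mathcal N(0,(\delta K)^{-1})$. Draw an extra genuine dataset $D'$ whose design has $\mathbf X^\top\mathbf X=(1-\delta)K$. By (a), submitting $\bar D_i\cup D'$ earns $R_i(J_i+(1-\delta)K)$ on average. So it earns at least this much conditional on some value of $D'$.

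Given that value, $\theta$ is Gaussian with precision $K$, which is a $K$-smooth prior. A source with this prior can append the fixed list $D'$ to its data. Its gain is at least $R_i(J_i+(1-\delta)K)-R_i(J_i)$. Let $\delta\to0$. ∎

### D.3 Proof of Proposition 9

Let $\ell(C)=\log p(D_C)$ and $\tilde\ell(C)=\sum_{j\in C}[\ell(C)-\ell(C\setminus\{j\})]$, so that $\nu=\tilde\ell-\ell$. We use the potential identity of Hart & Mas-Colell (1989):
$$\phi_i[\tilde\ell]=\ell(N)-\ell(N\setminus\{i\}).$$
By linearity, it suffices to check this for $\ell(C)=\mathbf 1\{P\subseteq C\}$ with $P\neq\emptyset$. There $\tilde\ell=|P|\,\ell$, and both sides equal $\mathbf 1\{i\in P\}$.

Write $C'=N\setminus(C\cup\{i\})$. Subtracting $\phi_i[\ell]$ gives
$$\phi_i[\nu]=\sum_{C\subseteq N\setminus\{i\}}w_{|C|}\big[\log p(D_{C'}\mid D_C,D_i)-\log p(D_{C'}\mid D_C)\big].$$
The expected loss from submitting $D_i$ instead of $\bar D_i$ is therefore
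$$\sum_Cw_{|C|}\,\mathbb E\Big[\mathrm{KL}\big(p(D_{C'}\mid\bar D_C,\bar D_i)\,\big\|\,p(D_{C'}\mid\bar D_C,D_i)\big)\Bigm|\bar D_i\Big]\ge0.$$
The term $C=\emptyset$ is positive whenever the prediction of the peers' data changes.

Under truthful submission, the bracket for $C$ in $\phi_i[\nu]$ has mean $\mathbb I(\bar D_i;\bar D_{C'}\mid\bar D_C)$. Expand $\mathbb I(\bar D_i;\theta,\bar D_{C'}\mid\bar D_C)$ by the chain rule in both orders and use conditional independence. This shows that the mean equals $\mathbb I(\theta;\bar D_i\mid\bar D_C)-\mathbb I(\theta;\bar D_i\mid\bar D_{-i})$. Summing with the weights $w_{|C|}$ completes the proof. ∎

## E Limitations

**Rewards can be negative.** This is unavoidable for generic priors and for regression. There, all beliefs about the peers have the same null sets. With non-negative rewards, a source without data could imitate a rewarded dataset and earn a positive amount, although its fair reward is zero.

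**Fines can be large.** We give no general bound on the audit or on $k$. The audit is tuned to the agreed prior, and it relies on risk neutrality. For information gain in regression, Prop. 6 gives a closed form with optimal variance.

**The main results concern two model classes.** On finite data spaces, coverage at every input is demanding when the sources have very different designs. In regression, the peers' inputs must span the feature space. Outside these cases we prove only Prop. 9.

**Truthfulness is an equilibrium guarantee.** We do not exclude other equilibria, collusion, or multiple identities.
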